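\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{enumerate,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\dif}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\e}{\varepsilon}
\newcommand{\g}{\gamma}
\newcommand{\mE}{\mathbb E}
\newcommand{\mR}{\mathbb R}
\newcommand{\mW}{\mathbb W}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bw}{\mathbf w}
\newcommand{\bff}{\mathbf f}

\begin{document}
\allowdisplaybreaks

\title[One-path estimation without ergodicity]{Strongly consistent estimation of McKean-Vlasov equations with delays from one path, without ergodicity}
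\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate the drift parameter of a McKean-Vlasov stochastic differential equation with finitely many delays from a single long path. The coefficients are smooth in space and elliptic. The law of the solution is unknown, and the only assumption on its long-time behaviour is a bounded moment of some order $p>2$, so it may be periodic or chaotic in time. First, we show that mixtures of solution laws for two parameters cannot coincide unless these parameters share a solution. Second, we construct a maximum likelihood estimator of Kiefer-Wolfowitz type and prove that it is strongly consistent if and only if the model is identifiable. Finally, two examples show that the moment bound cannot be dropped, and that the ordinary maximum likelihood estimator can be inconsistent where ours is consistent.
\end{abstract}

\maketitle

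\section{Introduction}

In a McKean-Vlasov stochastic differential equation (MVSDE), the coefficients involve the law of the solution. Such an equation describes one particle in a very large population. An observer who follows that particle does not see the population, and this is the main difficulty in estimating the parameters of the equation.

We recall some earlier work. Ren and Wu \cite{rw} studied least squares estimators for path-dependent MVSDEs with small noise. Sharrock et al.\ \cite{skpp} and Della Maestra and Hoffmann \cite{dh} treated likelihood methods when the number of observed particles tends to infinity. For one long path, Genon-Catalot and Lar\'edo \cite{gl} proved consistency and asymptotic normality in the stationary regime in dimension one. Pavliotis and Zanoni \cite{pz} linearized the likelihood around a unique, exponentially attracting invariant measure. Recently Sharrock, Kantas and Pavliotis \cite{skp} gave recursive estimators from one particle, assuming a unique invariant measure and uniform-in-time propagation of chaos. These one-path results use the convergence of the law to an equilibrium. However, the law of an MVSDE can oscillate forever \cite{sch}, and it can be chaotic. Time averages along the path then do not recover it.

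Liu and Qiao \cite[Theorem 3.1]{lq} stated a strong consistency theorem with no ergodicity assumption. It concerns scalar path-dependent MVSDEs whose drift is one-to-one in a scalar parameter and is bounded relative to the diffusion coefficient. Their likelihood evaluates every candidate drift at the true law, so in general their estimator cannot be computed from the path. Moreover, the statement needs a further hypothesis even when the law is absent from the equation (Proposition \ref{ex1}). This leaves the question of whether one path determines the parameter when the law does not converge.

In this paper we answer that question for the equation on $\mR^d$
\begin{equation}\label{eq}
\dif X_t=b(\theta,X_t,X_{t-r_1},\dots,X_{t-r_q},\mu_t)\dif t+\sigma(X_t,\mu_t)\dif W_t,\qquad t\ge0,
\end{equation}
where $\mu_t$ is the law of $X_t$ and $\theta$ ranges over a compact metric space. We construct an estimator which uses only finitely many rounded values of the path on $[0,T]$ and does not need the initial law. Theorem \ref{main} shows that it is strongly consistent under every solution with a bounded moment of some order $p>2$, provided that no such solution belongs to two parameters. This proviso is necessary for the consistency of any estimator, and it follows from a weaker form of the injectivity assumed in \cite{lq}. We assume no invariant measure, no convexity and no smallness of the interaction. To our knowledge the result is new even without delays.

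The ordinary maximum likelihood estimator cannot be used for this purpose. Proposition \ref{ex2} gives a smooth identifiable model, with known initial law, in which it is inconsistent on an interval of parameters. The mechanism is known for chaotic signals observed in noise; see Kay \cite{kay}, Judd \cite{judd}, and McGoff and Nobel \cite{mn}. We therefore treat the state of the population in each observation window as an incidental parameter and maximize over its distribution, following Kiefer and Wolfowitz \cite{kw}. Likelihoods built from windows were used for hidden Markov models by Ryd\'en \cite{ry}. The main work is to prove that the resulting mixtures identify $\theta$. This is not automatic: a Brownian motion with a symmetric random drift $\pm1$, started at $0$, has the same law as the diffusion with drift $\tanh x$ (cf.\ \cite{bl}).

Our coefficients are more regular than those in \cite{lq}, the memory consists of finitely many delays in the drift, and $\sigma$ obeys the structural condition $(\mathbf H_2)$ below. We do not know whether these restrictions can be removed. We claim no convergence rate and no efficient algorithm.

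Section \ref{s2} collects estimates for solutions with bounded moments. Section \ref{s3} proves the identifiability of mixtures. The estimator and its consistency are the subject of Section \ref{s4}, and Section \ref{s5} contains the two examples.

Throughout, $C$ is a positive constant that may vary between occurrences.

\section{The bounded solutions of MVSDEs with delays}\label{s2}

In this section we introduce compact classes of solutions and prove estimates that are uniform on each class.

Let $(\Theta,d_\Theta)$ be a compact metric space and $0=r_0<r_1<\dots<r_q=r$, where $q=0$ is allowed. Put $h=r+1$ and $\varrho=\min(1,r_1)$, with $\varrho=1$ if $q=0$. Give $\Omega=C([-r,\infty);\mR^d)$ the locally uniform topology. For $w\in\Omega$ and $s,t\ge0$ set
$$
\bw_t=(w_{t-r_0},\dots,w_{t-r_q}),\qquad w_{[t]}=(w_{t+u})_{-r\le u\le0},\qquad \tau_sw=w_{s+\cdot}.
$$
Points of $\mR^{d(q+1)}$ are written $x=(x_0,\dots,x_q)$, and $\nabla_i$ is the derivative in $x_i$. The space $\cP_2(\mR^d)$ of laws with a second moment carries the Wasserstein distance $\mW_2$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, $\|\eta\|$ for the total mass of $|\eta|$ when $\eta$ is a signed measure, and $H$ for relative entropy. We assume:

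\begin{enumerate}
\item[$(\mathbf H_1)$] The maps $b(\theta,x,\mu)\in\mR^d$ and $\sigma(x_0,\mu)\in\mR^{d\times d}$, and their first two derivatives in $x$, exist and are jointly continuous. For each bounded subset of $\cP_2(\mR^d)$ there is $K$ such that, for all $\theta,x$ and all $\mu,\nu$ in that subset,
\begin{gather*}
|b(\theta,0,\mu)|+|\nabla b|+|\nabla^2b|+|\sigma|+|\sigma^{-1}|+|\nabla\sigma|+|\nabla^2\sigma|\le K,\\
|b(\theta,x,\mu)-b(\theta,x,\nu)|+|\sigma(x_0,\mu)-\sigma(x_0,\nu)|\le K(1+|x|)\mW_2(\mu,\nu).
\end{gather*}
\end{enumerate}

A \emph{solution with parameter $\theta$} is the law $P$ on $\Omega$ of a weak solution of (\ref{eq}), with any initial segment. It is \emph{bounded} if $\sup_{t\ge-r}\mE|X_t|^p<\infty$ for some $p>2$. Solutions depend on $\sigma$ only through $a=\sigma\sigma^*$, and $a^{1/2}$ also satisfies $(\mathbf H_1)$. So we take $\sigma=a^{1/2}$.

For an integer $M\ge1$, let $\cK_M$ be the set of pairs $\g=(\theta,P)$ such that $P$ is a solution with parameter $\theta$ and, with $p=2+1/M$,
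\begin{equation}\label{KM}
\|X_t\|_p\le M,\qquad \|X_t-X_s\|_p\le M|t-s|^{1/2},\qquad s,t\ge-r.
\end{equation}
Let $\cK_M(\theta)$ be the subset with first component $\theta$. These sets increase with $M$ and are stable under the shifts $\tau_s$. If a solution satisfies $\sup_t\mE|X_t|^{p_0}\le C_0$ with $p_0>2$, the Burkholder-Davis-Gundy inequality gives
\begin{equation}\label{enter}
(\theta,\tau_rP)\in\cK_{M_0}\quad\text{for some }M_0=M_0(p_0,C_0).
\end{equation}

Until the end of Section \ref{s3} we fix $M$ and write $\cK=\cK_M$ and $p=2+1/M$. Constants do not depend on $\g\in\cK$. For $\g=(\theta,P_\g)$ with marginals $\mu^\g_t$, put
$$
\beta_\g(t,x)=b(\theta,x,\mu^\g_t),\quad \sigma_\g(t,x_0)=\sigma(x_0,\mu_t^\g),\quad a_\g=\sigma_\g^2,\quad \alpha_\g=a_\g^{-1}\beta_\g .
$$
The \emph{frozen equation} $\dif X_t=\beta_\g(t,\bX_t)\dif t+\sigma_\g(t,X_t)\dif W_t$ has Lipschitz coefficients. Let $P_{\g,\xi}$ be its law from the initial segment $\xi$. Under $P_\g$ the segment process $X_{[t]}$ is Markov, and $\Pi^\g_t$ denotes its kernel from time $t$ to time $t+h$. If $B_R$ is the set of segments with supremum norm at most $R$, then (\ref{KM}) and Kolmogorov's criterion give
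\begin{equation}\label{tail}
P_\g(X_{[t]}\notin B_R)\le CR^{-p},\qquad t\ge0.
\end{equation}

\begin{lemma}\label{compact}
The set $\cK$ is compact for the weak topology on laws. The functions $\beta_\g$, $a_\g$, $\alpha_\g$ and their first two space derivatives are continuous in $(\g,t,x)$ and bounded by $C(1+|x|)$.
\end{lemma}

\begin{proof}
The laws are tight by Kolmogorov's criterion, and (\ref{KM}) passes to weak limits. Since $p>2$, weak convergence under (\ref{KM}) implies $\mW_2$-convergence of the marginals, locally uniformly in $t$. The frozen coefficients therefore converge locally uniformly. By linear growth and uniform integrability, the martingale problem passes to the limit. The second assertion now follows from $(\mathbf H_1)$.
\end{proof}

The paths are only H\"older continuous, but the law is Lipschitz in time. This is essential in Section \ref{s3}.

\begin{lemma}\label{lip}
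For $\g\in\cK$ and $t>0$, $\mu^\g_t$ has a density. For $s,t\ge1$ we have $\mW_2(\mu^\g_s,\mu^\g_t)\le C|t-s|$, and hence
$$
|\alpha_\g(t,x)-\alpha_\g(s,x)|\le C(1+|x|)|t-s|.
$$
\end{lemma}

\begin{proof}
Let $t\ge1$ and condition on the path up to time $t-\varrho$. On $[t-\varrho,t]$ the delayed arguments are then fixed, so $X$ solves an equation without delay whose coefficients have bounded first and second space derivatives. Let $J$ be the Jacobian of its flow. By the standard estimates of Malliavin calculus \cite[Sections 2.2 and 2.3]{nu}, we have $D_sX_t=J_tJ_s^{-1}\sigma_\g(s,X_s)$, and all moments of $J^{\pm1}$, $DJ^{\pm1}$ and $DX$ are bounded in terms of the constants in $(\mathbf H_1)$. The process
$$
u^i_s=\varrho^{-1}\sigma_\g(s,X_s)^{-1}J_sJ_t^{-1}e_i
$$
satisfies $\int_{t-\varrho}^tD_sX_t\,u^i_s\dif s=e_i$, and its Skorokhod integral has $L^2$ norm at most $C$. Duality gives, after removing the conditioning,
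\begin{equation}\label{ibp}
|\mE\,\partial_if(X_t)|\le C\|f(X_t)\|_2,\qquad f\in C^1_c(\mR^d).
\end{equation}
For $0<t<1$ the same holds with a constant depending on $t$. Hence $\mu_t=\mu^\g_t$ has a density \cite[Lemma 2.1.1]{nu}.

For a test function $\varphi$, write $a_{ij}\partial_{ij}\varphi=\partial_i(a_{ij}\partial_j\varphi)-\partial_ia_{ij}\,\partial_j\varphi$. It\^o's formula and (\ref{ibp}) then yield, for $1\le s<t$ and $\varphi\in C_c^\infty((s,t)\times\mR^d)$,
$$
\Big|\int_s^t\!\!\int\partial_u\varphi\,\dif\mu_u\dif u\Big|\le C(t-s)^{1/2}\Big(\int_s^t\!\!\int|\nabla\varphi|^2\dif\mu_u\dif u\Big)^{1/2}.
$$
By the Riesz representation theorem, $\partial_u\mu_u+\operatorname{div}(v_u\mu_u)=0$ for a Borel field $v$ with $\int_s^t\|v_u\|^2_{L^2(\mu_u)}\dif u\le C^2(t-s)$. A weakly continuous solution of this continuity equation satisfies $\mW_2(\mu_s,\mu_t)\le\int_s^t\|v_u\|_{L^2(\mu_u)}\dif u$ \cite[Theorem 8.3.1]{ags}, which is at most $C(t-s)$.
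\end{proof}

The next proof uses a coupling by change of measure, as in Wang and Yuan \cite{wy}.

\begin{lemma}\label{contr}
There is $C_1$ with the following property. For $R\ge1$, $\kappa_R=e^{-C_1R^2}$, $\g\in\cK$, $t\ge0$ and every finite signed measure $\eta$ on segments with total mass zero,
$$
\|\eta\Pi^\g_t\|\le(1-\kappa_R)\|\eta\|+2\kappa_R|\eta|(B_R^c).
$$
\end{lemma}

\begin{proof}
By shifting, take $t=0$. Let $\xi,\xi'\in B_R$ and let $X$ solve the frozen equation from $\xi$. On $[0,1)$ define $X'$, with initial segment $\xi'$, by
$$
\dif X'_s=\Big(\beta_\g(s,\bX_s)+\frac{X_s-X'_s}{1-s}\Big)\dif s+\sigma_\g(s,X'_s)\dif W_s .
$$
The function $e(s)=\mE|X_s-X'_s|^2$ satisfies $e'\le(C-2/(1-s))e$, so $e(s)\le CR^2(1-s)^2$. Thus the drift of $X'$ is integrable on $[0,1)$, and $X'$ extends continuously with $X'_1=X_1$. Set $X'=X$ on $[1,h]$. Then $X'$ solves the frozen equation from $\xi'$ driven by $W+\int_0^\cdot u_s\dif s$, where $u$ is adapted and $\mE\int_0^h|u_s|^2\dif s\le CR^2$. Since $X'_{[h]}=X_{[h]}$, Girsanov's theorem gives
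$$
H\big(\Pi_0^\g(\xi,\cdot)\,|\,\Pi_0^\g(\xi',\cdot)\big)\le CR^2.
$$
Two probabilities with relative entropy $H$ have a common part of mass at least $\frac12e^{-H}$ \cite[Lemma 2.6]{ts}. So $\|\Pi_0^\g(\xi,\cdot)-\Pi_0^\g(\xi',\cdot)\|\le2(1-\kappa_R)$ for a suitable $C_1$.

Each of $\eta^+$ and $\eta^-$ gives $B_R$ mass at least $c=\frac12\|\eta\|-|\eta|(B_R^c)$. If $c>0$, pairing parts of mass $c$ gives $\|\eta\Pi_0^\g\|\le\|\eta\|-2c\kappa_R$. If $c\le0$, this inequality is trivial.
\end{proof}

\begin{lemma}\label{var}
Let $\g\in\cK$, $n\ge2$, and let $A\subset\Omega$ be an event depending only on the path on $[0,\ell]$. Under $P_\g$,
$$
\operatorname{Var}\Big(\frac1n\sum_{k=0}^{n-1}1_A(\tau_kX)\Big)\le C\Big(\frac{\ell}{n}+(\log n)^{-p/2}\Big).
$$
\end{lemma}

\begin{proof}
We may assume that $n$ is large. Put $F_k=1_A(\tau_kX)$, fix $k$, and define
$$
\eta_i(B)=\mE\big[(F_k-\mE F_k)1_B(X_{[k+\ell+ih]})\big].
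$$
These measures have mass zero and $\eta_{i+1}=\eta_i\Pi^\g_{k+\ell+ih}$. Also $|\eta_i|(B_R^c)\le CR^{-p}$ by (\ref{tail}). Lemma \ref{contr} gives $\|\eta_i\|\le e^{-i\kappa_R}+CR^{-p}$. With $i=\lceil\sqrt n\rceil$ and $R^2=(\log i)/(2C_1)$, this is at most $C(\log n)^{-p/2}$. By the Markov property, $|\operatorname{Cov}(F_k,F_{k'})|\le\|\eta_i\|$ whenever $k'-k\ge\ell+ih$. The pairs with $|k'-k|<\ell+ih$ form a fraction at most $C(\ell+\sqrt n)/n$ of all pairs.
\end{proof}

\section{The identifiability of mixtures of solutions}\label{s3}

In this section we prove that mixing creates no new ambiguity about the parameter. We assume in addition:

\begin{enumerate}
\item[$(\mathbf H_2)$] If $a(y,\mu)=a(y,\nu)$ for one $y\in\mR^d$, then $a(\cdot,\mu)=a(\cdot,\nu)$.
\end{enumerate}

This holds whenever the diffusion coefficient in (\ref{eq}) has the form $\sigma_1(y)\sigma_2(\mu)$, and in particular when it does not depend on the law. For a probability $Q$ on $\cK$, write $P_Q=\int P_\g\,Q(\dif\g)$.

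\begin{proposition}\label{mix}
Assume $(\mathbf H_1)$ and $(\mathbf H_2)$. Let $Q$ and $Q'$ be probabilities on $\cK(\theta)$ and $\cK(\theta')$ with $P_Q=P_{Q'}$. Then there is a law $P$ such that $(\theta,P)$ and $(\theta',P)$ both belong to $\cK$.
\end{proposition}

Let $\cD_L$ be the space of $C^1$ paths with compact support in $(h,L)$, and $\cD=\bigcup_L\cD_L$. For $w\in\cD$ define
\begin{gather*}
V_\g=\tfrac12\alpha_\g\cdot\beta_\g+\tfrac12\tr(a_\g\nabla_0\alpha_\g),\\
S_\g(w)=\int_0^\infty\big[\alpha_\g(t,\bw_t)\cdot\dot w_t-V_\g(t,\bw_t)+V_\g(t,0)\big]\dif t .
\end{gather*}
By Lemma \ref{compact}, $S_\g(w)$ is continuous in $\g$. It is a functional of Onsager-Machlup type \cite[Chapter VI]{iw}. For additive noise without delay, its first variation encodes the reciprocal characteristics, which determine the bridges of a diffusion \cite{lrz}. Step 2 below reaches smooth paths through absolutely continuous changes of law, as in the proof of the support theorem in \cite{ms}.

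\begin{proof}
{\bf Step 1.} We fix the initial segment and the diffusion coefficient.

The set $\mathcal E=\{a_\g:\g\in\cK\}$ is compact for locally uniform convergence. By $(\mathbf H_2)$, the continuous map $(\bar a,w)\mapsto(\int_0^\cdot\bar a(s,w_s)\dif s,w)$ is injective on $\mathcal E\times\Omega$, so it has a Borel inverse on its image. Computing quadratic variation by dyadic sums, we obtain a Borel map $\Psi$ with $\Psi(X)=a_\g$ $P_\g$-a.s.\ for every $\g$.

Under $Q(\dif\g)P_\g(\dif w)$, the law of the path given $\g$ and $w_{[0]}=\xi$ is $P_{\g,\xi}$. Hence the conditional law of $P_Q$ given $(\Psi(w),w_{[0]})=(\bar a,\xi)$ is a mixture of the $P_{\g,\xi}$ with $a_\g=\bar a$. The same holds for $P_{Q'}$, and the two conditional laws agree almost everywhere. So there are $\bar a$, $\xi$ and probabilities $Q_0,Q_0'$ on the compact sets
$$
\cL=\{\g\in\cK(\theta):a_\g=\bar a\},\qquad \cL'=\{\g\in\cK(\theta'):a_\g=\bar a\}
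$$
such that $m_0=Q_0-Q_0'$ satisfies $\int P_{\g,\xi}\,m_0(\dif\g)=0$. From now on $\g\in\cL\cup\cL'$ and $\bar\sigma=\bar a^{1/2}$.

{\bf Step 2.} For each $L>h$ we find a continuous function $c_\g$ of $\g$ such that $m=e^{c_\g}m_0$ satisfies
\begin{equation}\label{ann}
\int e^{S_\g(w)}m(\dif\g)=0,\qquad w\in\cD_L.
\end{equation}

Let $T=L+r$, and let $P^0$ be the law on $[-r,T]$ of $\dif X=\bar\sigma(t,X_t)\dif W$ from $\xi$. The density of $P_{\g,\xi}$ with respect to $P^0$ is
$$
Z_\g(X)=\exp\Big(\int_0^T\alpha_\g(t,\bX_t)\cdot\dif X_t-\frac12\int_0^T(\alpha_\g\cdot\beta_\g)(t,\bX_t)\dif t\Big).
$$
For a jointly measurable version, $\int Z_\g\,m_0(\dif\g)=0$ holds $P^0$-a.s.

Fix $g\in\Omega$ that equals $\xi$ on $[-r,0]$, is $C^1$ on $[0,\infty)$ and vanishes on $[1,\infty)$. Let $f=g+w$. For $\lambda\ge1$ let
$$
\dif Y_t=-\lambda Y_t\dif t+\bar\sigma_t\dif W_t,\qquad \bar\sigma_t=\bar\sigma(t,f_t+Y_t),\qquad Y_{[0]}=0 .
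$$
The law of $f+Y$ is absolutely continuous with respect to $P^0$. Hence
\begin{equation}\label{zero}
\int Z_\g(f+Y)\,m_0(\dif\g)=0\quad\text{a.s.}
\end{equation}
Since $Y_t=\int_0^te^{-\lambda(t-s)}\bar\sigma_s\dif W_s$, we have $\|Y_t\|_k\le C_k\lambda^{-1/2}$ for every $k$. Put $\alpha_t=\alpha_\g(t,\bff_t)$ and $\rho_t=\alpha_\g(t,\bff_t+\bY_t)-\alpha_t$. Taylor's formula for $|\bY_t|\le1$, and linear growth otherwise, give
$$
|\rho_t|\le C|\bY_t|,\qquad \Big|\rho_t-\sum_{i=0}^q\nabla_i\alpha_\g(t,\bff_t)Y_{t-r_i}\Big|\le C|\bY_t|^2 .
$$
We have $\log Z_\g(f+Y)=I_1+I_2+I_3+I_4$, where
\begin{align*}
I_1&=\int_0^T\big(\alpha_\g\cdot\dot f_t-\tfrac12\alpha_\g\cdot\beta_\g\big)(t,\bff_t+\bY_t)\dif t,& I_2&=\int_0^T\alpha_t\cdot\dif Y_t,\\
I_3&=\int_0^T\rho_t\cdot\bar\sigma_t\dif W_t,& I_4&=-\lambda\int_0^T\rho_t\cdot Y_t\dif t .
\end{align*}
Let $\lambda\to\infty$. In probability, $I_1$ tends to its value at $Y=0$, and $I_3\to0$. By the stochastic Fubini theorem,
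$$
I_2=\int_0^T\Big(\alpha_s-\lambda\int_s^Te^{-\lambda(t-s)}\alpha_t\dif t\Big)\cdot\bar\sigma_s\dif W_s .
$$
The integrand is bounded and tends to zero for $s<T$, so $I_2\to0$.

For $I_4$, put $G^i_t=\lambda Y_{t-r_i}Y_t^*-\frac12\bar a(t,f_t)1_{\{i=0\}}$, which is bounded in $L^2$. For fixed $0<\e<\min(t,\varrho)$, the conditional expectation $\mE[\lambda Y_{t-r_i}Y_t^*\,|\,\cF_{t-\e}]$ equals $\lambda e^{-\lambda\e}Y_{t-r_i}Y_{t-\e}^*$ if $i\ge1$. If $i=0$, it equals
$$
\lambda e^{-2\lambda\e}Y_{t-\e}Y_{t-\e}^*+\lambda\int_{t-\e}^te^{-2\lambda(t-s)}\mE[\bar a(s,f_s+Y_s)\,|\,\cF_{t-\e}]\dif s .
$$
In both cases $\mE[G_t^i\,|\,\cF_{t-\e}]\to0$ in $L^2$. So for $s<t$ the expected product of an entry of $G^i_s$ and an entry of $G^i_t$ tends to zero. It follows that integrals of $G^i$ against bounded deterministic functions tend to zero in $L^2$. The Taylor remainder contributes $O(\lambda^{-1/2})$ in $L^1$. Therefore $I_4\to-\frac12\int_0^T\tr(\bar a\nabla_0\alpha_\g)(t,\bff_t)\dif t$, and
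\begin{equation}\label{limZ}
Z_\g(f+Y)\to\exp\int_0^T\big[\alpha_\g(t,\bff_t)\cdot\dot f_t-V_\g(t,\bff_t)\big]\dif t\quad\text{in probability.}
\end{equation}

To integrate this limit in $\g$, let $\Xi=\lambda\int_0^T|Y_t|^2\dif t$ and $N=\int_0^\cdot Y_t\cdot\bar\sigma_t\dif W_t$. It\^o's formula gives $2\Xi\le C+2N_T$, and $\langle N\rangle_T\le C\Xi/\lambda$. For each $c>0$ and all large $\lambda$ we get
$$
c\,\Xi=2c\,\Xi-c\,\Xi\le cC+2cN_T-2c^2\langle N\rangle_T,
$$
so $\mE e^{c\Xi}\le e^{cC}$. The quantities $|I_1|$ and $|I_4|$, and the brackets of the $\dif W$-integrals representing $I_2$ and $I_3$, are at most $C(1+\Xi)$. A continuous local martingale $N'$ started at zero satisfies $\mE e^{cN'_T}\le(\mE e^{2c^2\langle N'\rangle_T})^{1/2}$. By H\"older's inequality, $\mE Z_\g(f+Y)^2$ is therefore bounded uniformly in $\g$ and large $\lambda$.

Thus (\ref{limZ}) holds in $L^1$. By dominated convergence and (\ref{zero}), the right side of (\ref{limZ}) has $m_0$-integral zero. Finally, $\bff_t=\mathbf g_t$ for $t\le h$ and $\bff_t=\bw_t$ for $t\ge h$. So the exponent in (\ref{limZ}) is $c_\g+S_\g(w)$, where $c_\g$ is its value for $w=0$. This proves (\ref{ann}).

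{\bf Step 3.} We find $\g\in\cL$ and $\g'\in\cL'$ with $S_\g=S_{\g'}$ on $\cD$.

We first show that
\begin{equation}\label{mom}
\int S_\g(w^1)\cdots S_\g(w^n)\,m(\dif\g)=0,\qquad n\ge0,\quad w^1,\dots,w^n\in\cD_L .
\end{equation}
The case $n=0$ is (\ref{ann}) with $w=0$. For $n\ge1$, the idea is that one path can carry short pieces of $n$ different paths, placed so that they do not interact through the delays. Let $\Delta=\{r_i-r_j:0\le i,j\le q\}$. We use three facts, with bounds uniform in $\g$.

(i) If $\supp w+\Delta$ does not meet $\supp w'$, then $S_\g(w+w')=S_\g(w)+S_\g(w')$. Indeed, at each time at most one of the two paths enters the integrand, which vanishes on the zero path.

(ii) For $w,u\in\cD_L$, the derivative of $S_\g(w+\lambda u)$ at $\lambda=0$ is
$$
S'_\g(w;u)=\int\big[\alpha_\g\cdot\dot u_t+(\nabla\alpha_\g\,\mathbf u_t)\cdot\dot w_t-\nabla V_\g\cdot\mathbf u_t\big](t,\bw_t)\dif t .
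$$
It is linear in $u$ and depends on $w$ only through its values near $\supp u+\Delta$. By Lemma \ref{lip}, $t\mapsto\alpha_\g(t,\bw_t)$ is Lipschitz on $[1,\infty)$. Integrating the first term by parts gives $|S_\g'(w;u)|\le C_w\int|u_t|\dif t$.

(iii) Fix $\psi\in C_c^\infty((-3,3))$ equal to $1$ on $[-2,2]$, and put $\psi_s(t)=\sum_{\delta\in\Delta}\psi((t-s-\delta)/\e)$. Then $|S_\g(\psi_sw)|\le C_w\e$ for small $\e$, uniformly in $s$.

To see (iii), let $v=\psi_sw$. The terms with $V_\g$ contribute $O(\e)$, since $\mathbf v_t$ is bounded and vanishes outside a set of measure $O(\e)$. The remaining term is supported on the disjoint windows $t=c+\e y$, $|y|<3$, with $c=s+\delta$ and $\delta\in\Delta$. For small $\e$, on such a window we have $\psi_s(t-r_i)=\psi(y)1_\Delta(\delta-r_i)$. Hence
$$
\mathbf v_t=\psi(y)z+O(\e),\qquad \dot v_t=\e^{-1}\psi'(y)w_c+O(1),
$$
where $z_i=w_{c-r_i}1_\Delta(\delta-r_i)$. Only windows meeting $\supp w$ matter. By Lemma \ref{lip}, each contributes
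$$
\int_{-3}^3\alpha_\g(c,\psi(y)z)\cdot w_c\,\psi'(y)\dif y+O(\e).
$$
The integrand is the derivative of a function of $\psi(y)$, so the integral is zero.

Now fix $w^i,u^i\in\cD_L$ for $1\le i\le n$. Take a smooth partition of unity $\chi_k(t)=\chi(t/\e-k)$, $k\in\mathbb Z$, with $\supp\chi\subset(-1,1)$. Then
$$
\prod_iS'_\g(w^i;u^i)=\sum_{\mathbf k\in\mathbb Z^n}\Gamma_{\mathbf k}(\g),\qquad \Gamma_{\mathbf k}(\g)=\prod_iS'_\g(w^i;\chi_{k_i}u^i).
$$
Each $k_i$ has $O(\e^{-1})$ relevant values, and $\Gamma_{\mathbf k}=O(\e^n)$ by (ii). Call $\mathbf k$ separated if, for all $i\ne j$, the distance from $\e(k_i-k_j)$ to $\Delta+\Delta+\Delta$ exceeds $6\e$. There are $O(\e^{1-n})$ other relevant indices, and together they contribute $O(\e)$.

For separated $\mathbf k$, put $v^i=\psi_{\e k_i}w^i+\lambda_i\chi_{k_i}u^i$. By (i) and (\ref{ann}), $\int\prod_ie^{S_\g(v^i)}m(\dif\g)=0$. Differentiate once in each $\lambda_i$ at zero. Since $\psi_{\e k_i}=1$ near $\supp\chi_{k_i}+\Delta$, (ii) gives
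$$
\int\Gamma_{\mathbf k}(\g)\prod_ie^{S_\g(\psi_{\e k_i}w^i)}\,m(\dif\g)=0 .
$$
By (iii), it follows that $\int\Gamma_{\mathbf k}\dif m=O(\e^{n+1})$. Summing over $\mathbf k$ and letting $\e\to0$, we obtain $\int\prod_iS'_\g(w^i;u^i)\,m(\dif\g)=0$. Since $S_\g(w)=\int_0^1S'_\g(\lambda w;w)\dif\lambda$, this proves (\ref{mom}).

By (\ref{mom}), the images of $e^{c_\g}Q_0$ and $e^{c_\g}Q_0'$ under $\g\mapsto(S_\g(w^i))_{i\le n}$ have the same moments. They are compactly supported, so they coincide. As they are nonzero, the images of $\cL$ and $\cL'$ intersect. Since $L$ is arbitrary, the closed sets
$$
\{(\g,\g')\in\cL\times\cL':S_\g(w)=S_{\g'}(w)\},\qquad w\in\cD,
$$
have the finite intersection property. By compactness they have a common point $(\g,\g')$, which we now fix.

{\bf Step 4.} With $\zeta=\alpha_\g-\alpha_{\g'}$, we prove that
\begin{equation}\label{fin}
\int_0^\infty\mE_\g(\zeta\cdot\bar a\zeta)(t,\bX_t)\dif t<\infty .
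\end{equation}

Let $T>2h$ and $0<\e<\varrho$. Take a smooth $\chi$ with values in $[0,1]$, supported in $(h,T+1)$, equal to $1$ on $[h+1,T]$, and with $|\dot\chi|\le2$. Put $X^\e_t=\e^{-1}\int_{t-\e}^tX_s\dif s$ and $w=\chi X^\e$. For every path $X$ we have $w\in\cD$. Set
$$
\Lambda^\e_t=\zeta(t,\bw_t)\cdot\dot w_t-(V_\g-V_{\g'})(t,\bw_t).
$$
By Step 3, $\int_0^{T+h}\Lambda_t^\e\dif t$ does not depend on the path. Consequently
\begin{equation}\label{diff}
\mE_\g\int_0^{T+h}\Lambda^\e_t\dif t=\mE_{\g'}\int_0^{T+h}\Lambda^\e_t\dif t .
\end{equation}

Work under $P_\g$. For $t\ge h$, split $X_t-X_{t-\e}=B+N$ into its drift and martingale parts, so that $\dot w_t=\dot\chi_tX_t^\e+\chi_t(B+N)/\e$. All terms of $\Lambda_t^\e$ except $\chi_t\zeta(t,\bw_t)\cdot N/\e$ are bounded in $L^{p/2}$. Let $z$ be $\bw_t$ with its first component replaced by $\chi_tX_{t-\e}$. It is $\cF_{t-\e}$-measurable, so $\mE_\g[\zeta(t,z)\cdot N]=0$ and
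\begin{equation}\label{corr}
\e^{-1}\mE_\g[\zeta(t,\bw_t)\cdot N]=\e^{-1}\chi_t\,\mE_\g[N\cdot G(X^\e_t-X_{t-\e})],
\end{equation}
where $G=\int_0^1\nabla_0\zeta(t,z+u(\bw_t-z))\dif u$. Here $G$ and $\e^{-1/2}(X_t^\e-X_{t-\e})$ are bounded in $L^p$, and $\e^{-1/2}N$ is bounded in every $L^k$. Since $p>2$, H\"older's inequality gives $|\mE_\g\Lambda^\e_t|\le C$, uniformly in $t$, $T$ and $\e$.

Fix $t\in[2h,T]$, where the cutoff plays no role, and let $\e\to0$. The difference $G-\nabla_0\zeta(t,\bX_{t-\e})$ tends to zero almost surely and is bounded in $L^p$, so it tends to zero in $L^2$. Also,
$$
X_t^\e-X_{t-\e}=\int_{t-\e}^t\frac{t-s}{\e}\,\bar\sigma(s,X_s)\dif W_s+O(\e)\quad\text{in }L^p .
$$
By H\"older's inequality and the conditional It\^o isometry, (\ref{corr}) tends to $\frac12\mE_\g\tr(\bar a\nabla_0\zeta)(t,\bX_t)$. This cancels the trace term in $V_\g-V_{\g'}$. The other terms of $\Lambda_t^\e$ converge almost surely and are uniformly integrable. Thus
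$$
\mE_\g\Lambda_t^\e\to\mE_\g\big[\zeta\cdot\bar a\alpha_\g-\tfrac12\alpha_\g\cdot\bar a\alpha_\g+\tfrac12\alpha_{\g'}\cdot\bar a\alpha_{\g'}\big](t,\bX_t)=\tfrac12\mE_\g(\zeta\cdot\bar a\zeta)(t,\bX_t).
$$
By symmetry, $\mE_{\g'}\Lambda^\e_t$ is bounded, and it tends to $-\frac12\mE_{\g'}(\zeta\cdot\bar a\zeta)(t,\bX_t)\le0$ for $t\in[2h,T]$. The rest of $[0,T+h]$ has length $3h$. So (\ref{diff}) gives $\int_{2h}^T\mE_\g(\zeta\cdot\bar a\zeta)(t,\bX_t)\dif t\le C$ with $C$ independent of $T$, and (\ref{fin}) follows.

{\bf Step 5.} We construct the common solution.

Let $\nu_k$ and $\nu'_k$ be the laws of $X_{[kh]}$ under $P_\g$ and $P_{\g'}$. Start the frozen equations of $\g$ and $\g'$ at time $kh$, both from $\nu_k$. By Girsanov's theorem and Pinsker's inequality, their laws on $[kh-r,\infty)$ differ in norm by at most
$$
e_k=\Big(\int_{kh}^\infty\mE_\g(\zeta\cdot\bar a\zeta)(t,\bX_t)\dif t\Big)^{1/2},
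$$
and $e_k\to0$ by (\ref{fin}). Lemma \ref{contr} and (\ref{tail}) give
$$
\|\nu_{k+1}-\nu'_{k+1}\|\le(1-\kappa_R)\|\nu_k-\nu_k'\|+C\kappa_RR^{-p}+e_k .
$$
Hence $\limsup_k\|\nu_k-\nu_k'\|\le CR^{-p}$ for every $R\ge1$, and so
$$
\|\tau_{kh}P_\g-\tau_{kh}P_{\g'}\|\le\|\nu_k-\nu_k'\|+e_k\to0 .
$$
By Lemma \ref{compact}, along a subsequence both shifted laws converge to one law $P$, and $(\theta,P),(\theta',P)\in\cK$.
\end{proof}

\section{The mixture likelihood estimation of MVSDEs with delays}\label{s4}

In this section we define the estimator and prove the main theorem.

For an integer $\ell\ge0$, cut the real line into half-open intervals at the points of $2^{-\ell}\mathbb Z\cap[-\ell,\ell]$. Let $\cA_\ell$ be the finite partition of $\Omega$ which records the interval containing each coordinate of $w_t$, for all $t\in2^{-\ell}\mathbb Z\cap(0,\ell]$. The partition $\cA_0$ is trivial. The partitions refine one another and generate the $\sigma$-field of the path on $[0,\infty)$. By Lemma \ref{lip} the boundaries of their cells are null, so $\g\mapsto P_\g(A)$ is continuous on $\cK_M$ for every cell $A$.

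For $j\ge3$, let $\ell_j$ be the largest $\ell$ with $|\cA_\ell|\le\log j$. Then $\ell_j\to\infty$ and $\ell_j\le\log j$. Define the observed frequencies and the window log-likelihood by
$$
\hat P_j(A)=2^{-j}\sum_{k=0}^{2^j-1}1_A(\tau_{r+k}X),\qquad l_j(Q)=\sum_{A\in\cA_{\ell_j}}\hat P_j(A)\log P_Q(A).
$$
Let $(\hat M_j,\hat\vartheta_j,\hat Q_j)$ maximize
\begin{equation}\label{est}
l_j(Q)-\frac{M}{\log j}
\end{equation}
over integers $M\ge1$, $\theta\in\Theta$ and probabilities $Q$ on $\cK_M(\theta)$. A maximizer exists as soon as the model has a bounded solution. Indeed, $l_j\le0$ is upper semicontinuous, and for each $M$ the pairs $(\theta,Q)$ form a compact set. The frequencies take finitely many values, so any choice of maximizer as a function of them is measurable.

For large $T$, set $\hat\theta_T=\hat\vartheta_j$, where $j$ is the largest integer with $r+2^j+\ell_j\le T$. This estimator depends only on $b$, $\sigma$, $\Theta$ and the observed path on $[0,T]$.

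\begin{theorem}[The strong consistency]\label{main}
Under $(\mathbf H_1)$ and $(\mathbf H_2)$, the following are equivalent.
\begin{enumerate}[(a)]
\item No law is a bounded solution for two different parameters.
\item Some family of estimators based on $(X_t)_{0\le t\le T}$ converges to $\theta_0$ in probability, for every $\theta_0$ and every bounded solution with parameter $\theta_0$.
\item For every $\theta_0$ and every bounded solution with parameter $\theta_0$,
$$
\hat\theta_T\stackrel{a.s.}{\longrightarrow}\theta_0,\qquad T\to\infty .
$$
\end{enumerate}
When they hold, the convergence is uniform: for all $p_0>2$, $C_0>0$ and $\e>0$,
\begin{equation}\label{unif}
\lim_{T\to\infty}\sup_{(\theta_0,P)}P\Big(\sup_{T'\ge T}d_\Theta(\hat\theta_{T'},\theta_0)>\e\Big)=0,
\end{equation}
where $P$ ranges over the solutions with parameter $\theta_0$ and $\sup_t\mE|X_t|^{p_0}\le C_0$.
\end{theorem}

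\begin{proof}
Clearly (c) implies (b), and (b) implies (a). Since (\ref{unif}) implies (c), it remains to deduce (\ref{unif}) from (a). Let $M_0$ be given by (\ref{enter}), and put $p=2+1/M_0$.

{\bf Step 1.} We show that the fitted mixture is close to the true one.

Let $Q_j$ be the average of the Dirac masses at $(\theta_0,\tau_{r+k}P)$, $0\le k<2^j$. It is a probability on $\cK_{M_0}(\theta_0)$, and $P_{Q_j}(A)=\mE\hat P_j(A)$. Let $E_j$ be the event that, for all $A\in\cA_{\ell_j}$,
$$
|\hat P_j(A)-P_{Q_j}(A)|\le(\log j)^{-3}\qquad\text{and}\qquad \hat P_j(A)\le j^2P_{Q_j}(A).
$$
Lemma \ref{var} and the inequalities of Chebyshev and Markov give
\begin{equation}\label{bc}
P(E_j^c)\le C(\log j)^7j^{-p/2}+j^{-2}\log j ,
\end{equation}
with $C$ independent of $(\theta_0,P)$. This is summable because $p>2$.

Let $H_j(Q)$ be the relative entropy of $\hat P_j$ with respect to $P_Q$ on $\cA_{\ell_j}$. It equals $-l_j(Q)$ plus a term free of $Q$. For $0\le x\le j^2y$ we have $x\log(x/y)\le(x-y)^+(1+2\log j)$. So $H_j(Q_j)\le3/\log j$ on $E_j$. Comparing the maximizer of (\ref{est}) with $(M_0,\theta_0,Q_j)$, we find
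$$
H_j(\hat Q_j)+\frac{\hat M_j}{\log j}\le\frac{M_0+3}{\log j}\qquad\text{on }E_j .
$$
Thus, on $E_j$, we have $\hat M_j\le M_0+3$, and Pinsker's inequality gives
\begin{equation}\label{close}
\sum_{A\in\cA_{\ell_j}}|P_{\hat Q_j}(A)-P_{Q_j}(A)|\le C(\log j)^{-1/2}.
\end{equation}

{\bf Step 2.} We find $j_0$, independent of $(\theta_0,P)$, such that $d_\Theta(\hat\vartheta_j,\theta_0)\le\e$ on $E_j$ for all $j\ge j_0$.

Suppose there is none, and let $\cK=\cK_{M_0+3}$. Along a sequence $j\to\infty$ we then have pairs of probabilities on $\cK$ which satisfy (\ref{close}) and whose parameters are more than $\e$ apart. By Lemma \ref{compact}, a subsequence converges to probabilities $Q$ on $\cK(\theta)$ and $Q'$ on $\cK(\theta')$, with $d_\Theta(\theta,\theta')\ge\e$.

The partitions are nested and cell probabilities are continuous, so $P_Q(A)=P_{Q'}(A)$ for every cell of every $\cA_\ell$. Hence $P_Q$ and $P_{Q'}$ agree on the path on $[0,\infty)$, that is, $P_{\tau_rQ}=P_{\tau_rQ'}$. By Proposition \ref{mix}, $\theta$ and $\theta'$ share a bounded solution, which contradicts (a).

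Step 2 and (\ref{bc}) together give (\ref{unif}).
\end{proof}

Condition (a) can be checked on the drift. In \cite{lq}, the drift is assumed to be one-to-one in $\theta$ for each fixed path and law. The following weaker form is enough.

\begin{enumerate}
\item[$(\mathbf H_3)$] If $\theta\ne\theta'$ and $\mu\in\cP_2(\mR^d)$, then $b(\theta,x,\mu)\ne b(\theta',x,\mu)$ for some $x$.
\end{enumerate}

\begin{corollary}\label{cor}
Under $(\mathbf H_1)$--$(\mathbf H_3)$, $\hat\theta_T\to\theta_0$ almost surely for every bounded solution with parameter $\theta_0$, and (\ref{unif}) holds.
\end{corollary}

\begin{proof}
Let $P$ be a bounded solution for both $\theta$ and $\theta'$. Uniqueness of the semimartingale decomposition and continuity give $b(\theta,\bX_h,\mu_h)=b(\theta',\bX_h,\mu_h)$ a.s. The vector $\bX_h$ consists of values of the path at distinct positive times. By Girsanov's theorem and the support theorem for elliptic diffusions, it has full support. So $b(\theta,\cdot,\mu_h)=b(\theta',\cdot,\mu_h)$, and $(\mathbf H_3)$ gives $\theta=\theta'$. Thus (a) holds.
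\end{proof}

\section{Two examples}\label{s5}

In this section we show that neither the moment bound nor the change of estimator can be omitted. Both examples have $q=0$, identity diffusion matrix and $\Theta=[0,1]$.

\begin{proposition}\label{ex1}
The scalar equation
$$
\dif X_t=(1+\theta e^{-X_t^2})\dif t+\dif W_t,\qquad X_0=0,
$$
satisfies $(\mathbf H_1)$--$(\mathbf H_3)$ and the hypotheses of \cite[Theorem 3.1]{lq}. No estimator is consistent at two different values of $\theta$.
\end{proposition}

\begin{proof}
The drift is bounded, has bounded derivatives and is strictly increasing in $\theta$, which gives all the hypotheses. Let $P_\theta$ be the law of the solution. On $[0,T]$,
$$
\log\frac{\dif P_\theta}{\dif P_0}=\theta\int_0^Te^{-X_t^2}(\dif X_t-\dif t)-\frac{\theta^2}2\int_0^Te^{-2X_t^2}\dif t .
$$
Under every parameter $X_t\ge t+W_t$, so $\int_0^\infty e^{-2X_t^2}\dif t<\infty$ a.s. The log-density therefore has a finite limit as $T\to\infty$, under both $P_0$ and $P_\theta$. Hence all the $P_\theta$ are equivalent on the infinite time interval. Under equivalent laws, an estimator cannot converge in probability to two different constants.
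\end{proof}

The law does not appear in this equation, so the estimator of \cite{lq} is a function of the path. Proposition \ref{ex1} therefore shows that \cite[Theorem 3.1]{lq} fails as stated.

When the initial law is known, the natural estimator is the exact maximum likelihood estimator, in which each candidate $\theta$ is paired with its own flow of laws. The second example concerns this estimator.

\begin{proposition}\label{ex2}
There are $\eta>0$ and a model on $\mR^6$ satisfying $(\mathbf H_1)$--$(\mathbf H_3)$ with the following properties. The drift is a smooth function of $\theta$, $x$ and the mean of $\mu$, and all solutions from $X_0=0$ are bounded. For each true value $\theta_0\in[0,\eta]$, almost surely, every maximizer of the exact likelihood on $[0,T]$ exceeds $2\eta$ for all large $T$.
\end{proposition}

\begin{proof}
{\bf Step 1.} We build a flow that produces every sequence of signs, using a horseshoe of H\'enon type.

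Let $\rho\ge0$ be smooth, $1$-periodic and supported in $(0,\frac12)$ modulo $1$, with $\int_0^1\rho=1$. Consider
$$
\dot u=\rho(t-\tfrac12)v,\qquad \dot v=\rho(t)(3u^2-2u-8),\qquad u_0=v_0=y .
$$
The function $u$ is constant on $[n,n+\frac12]$. With $u_{-1}=0$, we have $v_n=u_n-u_{n-1}$ and $u_{n+1}=3u_n^2-8-u_{n-1}$.

Given signs $(\omega_n)_{n\ge0}$, we construct nested compact intervals $J_n$ of values of $y$ with $u_n(J_n)=\omega_n[1,2]$. Take $J_0=\omega_0[1,2]$. On $J_n$ we have $|u_{n-1}|\le2$. So $u_{n+1}\le-3$ where $|u_n|=1$, and $u_{n+1}\ge2$ where $|u_n|=2$. The intermediate value theorem provides $J_{n+1}$. For $y\in\bigcap_nJ_n$, the orbit stays in $\{|u|\le2,\ |v|\le4\}$.

Add the coordinates $(\cos2\pi t,\sin2\pi t)$ to make the system autonomous, and cut it off outside a large ball. We obtain $F\in C_c^\infty(\mR^4;\mR^4)$. Choose $g\in C_c^\infty(\mR^4)$ equal to $\rho(t)\operatorname{sgn}u$ when $1\le|u|\le2$ and $|v|\le4$, and zero when $\rho(t)=0$. Write $z(y)=(y,y,1,0)$. Then for every sequence of signs there is $y\in[-2,2]$ such that the orbit $\phi$ of $F$ from $z(y)$ satisfies
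\begin{equation}\label{signs}
g(\phi_t)=\omega_n\rho(t),\qquad t\in[n,n+1],\quad n\ge0.
\end{equation}

{\bf Step 2.} We define the model.

Let $m\in\mR^4$ be the mean of the first four coordinates under $\mu$. For $\eta\in(0,\frac12)$ put
$$
\Phi=z(2\sin(\theta/\eta))+m/\eta,\qquad b(\theta,x,\mu)=-x+\big(m+\eta F(\Phi),\ \theta g(\Phi),\ \theta\big).
$$
Conditions $(\mathbf H_1)$ and $(\mathbf H_2)$ are clear, and the last coordinate gives $(\mathbf H_3)$. Taking expectations shows that $\dot m=\eta F(\Phi)$. So $\Phi$ follows the orbit $\phi^\theta$ of $F$ from $z(2\sin(\theta/\eta))$, and
$$
\dif X_t=(s^\theta_t-X_t)\dif t+\dif W_t,\qquad s_t^\theta=\big(\eta(\phi_t^\theta-\phi_0^\theta+F(\phi_t^\theta)),\ \theta g(\phi_t^\theta),\ \theta\big).
$$
The first four coordinates of $s^\theta$ and $\dot s^\theta$ are at most $C\eta$ in size, and the last two are at most $C\theta$, with $C$ independent of $\eta$. In particular the solutions are bounded. Relative to the Ornstein-Uhlenbeck law, the exact log-likelihood of a path generated by $\theta_0$ is
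$$
\Lambda_T(\theta)=\int_0^Ts_t^\theta\cdot\dif W_t+\int_0^T\Big(s^\theta_t\cdot s^{\theta_0}_t-\frac12|s_t^\theta|^2\Big)\dif t .
$$
Integration by parts defines it for all $\theta$ at once, continuously in $\theta$.

{\bf Step 3.} We compare small and large parameters.

For a $C^1$ function $f$, integration by parts on unit intervals gives
$$
\Big|\int_0^Tf\cdot\dif W\Big|\le(\sup|f|+\sup|\dot f|)\sum_{n\le T}\sup_{t\in[n,n+1]}|W_t-W_n| .
$$
By the strong law of large numbers, the sum divided by $T$ converges a.s.\ to a constant. Hence, for $\theta_0\le\eta$,
\begin{equation}\label{up}
\limsup_{T\to\infty}\frac1T\sup_{\theta\le2\eta}\Lambda_T(\theta)\le C_2\eta\quad\text{a.s.}
\end{equation}

Let $2\pi\eta\le\e\le\frac12$, and let $\omega_n$ be the sign of $\int_n^{n+1}\rho\,\dif W^{(5)}$. On $[\e,2\e]$ the function $2\sin(\theta/\eta)$ takes every value in $[-2,2]$. So some $\theta^*\in[\e,2\e]$, depending on $W$, satisfies (\ref{signs}). Put $c_0=\mE|\int_0^1\rho\,\dif W^{(5)}|>0$. In the stochastic integral in $\Lambda_T(\theta^*)$, the fifth coordinate contributes $c_0\theta^*T+o(T)$. The sixth contributes $o(T)$, and the first four contribute at least $-C\eta T+o(T)$. The $\dif t$-integral is at least $-C\e^2T$. Enlarging $C_2$, which depends on neither $\e$ nor $\eta$, we get
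\begin{equation}\label{low}
\liminf_{T\to\infty}\frac1T\Lambda_T(\theta^*)\ge c_0\e-C_2\e^2-C_2\eta\quad\text{a.s.}
\end{equation}
Choose first $\e\le\frac12$ with $C_2\e\le c_0/2$, and then $\eta\le\e/(2\pi)$ with $4C_2\eta<c_0\e$. The right side of (\ref{low}) then exceeds that of (\ref{up}), which proves the claim.
\end{proof}

In this same model, Corollary \ref{cor} shows that $\hat\theta_T\to\theta_0$ almost surely for every $\theta_0\in[0,1]$.

\begin{thebibliography}{99}

\bibitem{ags} L. Ambrosio, N. Gigli, G. Savar\'e: {\it Gradient Flows in Metric Spaces and in the Space of Probability Measures}. 2nd Edition, Birkh\"auser, 2008.

\bibitem{bl} I. Benjamini, S. Lee: Conditioned diffusions which are Brownian bridges. {\it J. Theoret. Probab.}, 10(1997)733-736.

\bibitem{dh} L. Della Maestra, M. Hoffmann: The LAN property for McKean-Vlasov models in a mean-field regime. {\it Stochastic Process. Appl.}, 155(2023)109-146.

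\bibitem{gl} V. Genon-Catalot, C. Lar\'edo: Parametric inference for ergodic McKean-Vlasov stochastic differential equations. {\it Bernoulli}, 30(2024)1971-1997.

\bibitem{iw} N. Ikeda, S. Watanabe: {\it Stochastic Differential Equations and Diffusion Processes}. 2nd Edition, North-Holland, 1989.

\bibitem{judd} K. Judd: Failure of maximum likelihood methods for chaotic dynamical systems. {\it Phys. Rev. E}, 75(2007)036210.

\bibitem{kay} S. Kay: Asymptotic maximum likelihood estimator performance for chaotic signals in noise. {\it IEEE Trans. Signal Process.}, 43(1995)1009-1012.

\bibitem{kw} J. Kiefer, J. Wolfowitz: Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. {\it Ann. Math. Statist.}, 27(1956)887-906.

\bibitem{lrz} C. L\'eonard, S. R{\oe}lly, J.-C. Zambrini: Reciprocal processes. A measure-theoretical point of view. {\it Probab. Surv.}, 11(2014)237-269.

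\bibitem{lq} M. Liu, H. Qiao: Parameter estimation of path-dependent McKean-Vlasov stochastic differential equations. arXiv:2004.09580.

\bibitem{mn} K. McGoff, A. B. Nobel: Empirical risk minimization and complexity of dynamical models. {\it Ann. Statist.}, 48(2020)2031-2054.

\bibitem{ms} A. Millet, M. Sanz-Sol\'e: A simple proof of the support theorem for diffusion processes. {\it S\'eminaire de Probabilit\'es XXVIII}, Springer, 1994, 36-48.

\bibitem{nu} D. Nualart: {\it The Malliavin Calculus and Related Topics}. 2nd Edition, Springer, 2006.

\bibitem{pz} G. A. Pavliotis, A. Zanoni: Linearization of ergodic McKean SDEs and applications. arXiv:2501.13655.

\bibitem{rw} P. Ren, J.-L. Wu: Least squares estimator for path-dependent McKean-Vlasov SDEs via discrete-time observations. {\it Acta Math. Sci.}, 39B(2019)691-716.

\bibitem{ry} T. Ryd\'en: Consistent and asymptotically normal parameter estimates for hidden Markov models. {\it Ann. Statist.}, 22(1994)1884-1895.

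\bibitem{sch} M. Scheutzow: Periodic behavior of the stochastic Brusselator in the mean-field limit. {\it Probab. Theory Related Fields}, 72(1986)425-462.

\bibitem{skpp} L. Sharrock, N. Kantas, P. Parpas, G. A. Pavliotis: Parameter estimation for the McKean-Vlasov stochastic differential equation. arXiv:2106.13751.

\bibitem{skp} L. Sharrock, N. Kantas, G. A. Pavliotis: Recursive maximum likelihood estimation for interacting particle systems using virtual particles. arXiv:2605.00786.

\bibitem{ts} A. B. Tsybakov: {\it Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{wy} F.-Y. Wang, C. Yuan: Harnack inequalities for functional SDEs with multiplicative noise and applications. {\it Stochastic Process. Appl.}, 121(2011)2692-2710.

\end{thebibliography}
\end{document}
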